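# Optimal Asynchronous Temporal Robustness Is Computable: Feedback Control of Timed Automata under Full STL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much temporal robustness a feedback controller can guarantee in continuous time and over an infinite horizon. The plant is a fully observed timed automaton with an adversarial environment. The specification is a future-time Signal Temporal Logic formula, which may nest punctual and unbounded operators. Whether such a specification can be enforced at all is undecidable. We show that the optimal asynchronous temporal robustness can nevertheless be computed to any precision in any bounded range, together with a near-optimal controller. No bound is assumed on the switching rate of the plant or on the resources of the controller. The algorithm runs in doubly exponential time, and the problem is 2EXPTIME-hard, so its complexity is that of untimed LTL synthesis. We also locate the limits of this result. It is undecidable whether the optimum is positive. The optimal synchronous temporal robustness cannot be approximated. Neither can the optimal exact tolerance to constant shifts of the predicates, even for one fixed formula and slowly switching predicates.

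## 1 Introduction

A controller for a *time-critical system* should meet its deadlines even when events occur somewhat earlier or later than planned. *Temporal robustness* measures this margin for specifications in Signal Temporal Logic (STL) [1, 2]. Rodionova, Lindemann, Morari and Pappas [3] analyzed two versions. The *synchronous* robustness $\eta$ is the exact tolerance to a common shift of all predicates. The *asynchronous* robustness $\theta$ is defined by recursion on the formula and bounds from below the tolerance to independent shifts. They asked for control laws that maximize these quantities, and gave mixed-integer programs for open-loop control in discrete time over a bounded horizon. In those programs, $\eta$ is the cheaper objective.

Many time-critical systems run indefinitely, evolve in continuous time and must react to their environment. For such systems there is a basic obstacle: it is undecidable whether a controller can even satisfy the specification. One would expect maximizing a margin to be at least as hard.

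In this paper, we show that for timed-automaton plants the optimal value of $\theta$ can be approximated to any precision. At a level $r\neq0$, the recursion for $\theta$ sees a predicate only through the stretches of length $|r|$ on which it is constant. These stretches form a slowly switching signal, however fast the plant switches. The same conclusion fails for $\eta$ and for the exact tolerance to constant shifts. Among these three objectives, only $\theta$ can be optimized in general.

### 1.1 Related Work

Time robustness was introduced by Donzé and Maler [2] and used for control in [3, 4, 5]. Shifts of individual agents are treated in [6], and joint spatial and temporal margins in [7]. Continuous-time planners for parametrized trajectories appear in [8, 9]. These works plan over a bounded horizon. To our knowledge, no complete algorithm was known for optimizing temporal robustness by feedback in continuous time.

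Controller synthesis is undecidable for Metric Temporal Logic (MTL) [10], even without punctual intervals [11, 12]. There are two standard remedies. The first fixes both the clocks and the precision of the controller, which gives a triply exponential procedure for non-punctual formulas; see [12]. The second assumes *bounded variability*, that is, a bound on the number of switches per time unit [13, 14]. The closest work to ours is that of Ničković and Piterman [14], who translate full MTL into deterministic timed automata under this assumption. We use their idea of separating a timed record of a bounded window from finitely many untimed predictions, together with the regions of Alur and Dill [15]. The difference is that we derive bounded variability from the objective. Our upper bounds on the optimum therefore hold for all controllers on the unrestricted plant.

Robustness has been proposed before as a way around undecidability, for example for timed automata [16] and for spatial margins of MTL formulas [17]. Henzinger and Raskin [18] showed that an unspecified infinitesimal tolerance does not suffice for timed automata. Our result on the sign of the optimum is of the same kind. Our reductions borrow two devices: letting the environment challenge a simulated computation [10, 12], and counting in units of an unknown small delay [19].

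### 1.2 Contributions and Paper Outline

For fully observed timed-automaton plants, we make the following contributions.

- We compute the optimal $\theta$ to any precision in any bounded range, with a near-optimal controller, in doubly exponential time. We prove a matching lower bound (Theorems 4.1 and 4.3, Corollary 4.2).
- We show that it is undecidable whether the optimal $\theta$ is positive, even without punctual intervals (Theorem 5.1).
- We show that neither the optimal $\eta$ nor the optimal exact tolerance to constant shifts can be approximated (Theorems 5.2 and 5.3).

For the discrete-time linear systems of [3], we also show that a margin $\theta\ge r$ can be decided in polynomial time when the number of predicates and the ratio of horizon to $r$ are bounded. The same question for $\eta$ is NP-hard (Proposition 4.4).

Section 2 gives background, and Section 3 studies the levels of $\theta$. Section 4 solves the control problem, and Section 5 presents the undecidability results. Section 6 concludes. All proofs are in the appendices.

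## 2 Background on Signal Temporal Logic and Temporal Robustness

### 2.1 Signal Temporal Logic

Let $AP=\{p_1,\dots,p_L\}$ be a set of predicates. Temporal robustness depends only on their truth values, so a *signal* is a map $\mathbf x:\mathbb R\to2^{AP}$. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_I\,\varphi_2 .$$
The interval $I$ is either $[0,\infty)$, in which case it is omitted, or a nonempty bounded subinterval of $[0,\infty)$ with rational endpoints. It is *punctual* if it is a single point. Other unbounded intervals are abbreviations: for instance, $\varphi_1\mathcal U_{(a,\infty)}\varphi_2$ stands for $\varphi_1\mathcal U_{(a,a+1]}(\varphi_1\mathcal U\varphi_2)$. The operators $\vee$, $\to$, $\Diamond_I$ and $\Box_I$ are derived as usual. The size of a formula is its number of distinct subformulas plus the length of its constants in binary.

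We have $(\mathbf x,t)\models\varphi_1\mathcal U_I\varphi_2$ if $\varphi_2$ holds at some $t'\in t+I$ and $\varphi_1$ holds throughout $[t,t')$. We set $\chi_\varphi(\mathbf x,t)=1$ if $(\mathbf x,t)\models\varphi$, and $\chi_\varphi(\mathbf x,t)=-1$ otherwise.

### 2.2 Temporal Robustness

**Definition 2.1 (Asynchronous temporal robustness [2, 3]).** The left ($+$) and right ($-$) asynchronous temporal robustness are defined by $\theta^\pm_\top=\infty$, $\theta^\pm_{\neg\varphi}=-\theta^\pm_\varphi$, $\theta^\pm_{\varphi_1\wedge\varphi_2}=\min(\theta^\pm_{\varphi_1},\theta^\pm_{\varphi_2})$, and
$$\theta^\pm_p(\mathbf x,t)=\chi_p(\mathbf x,t)\cdot\sup\{\tau\ge0: p\text{ is constant on }t\pm[0,\tau]\},$$
$$\theta^\pm_{\varphi_1\mathcal U_I\varphi_2}(\mathbf x,t)=\sup_{t'\in t+I}\min\Big(\theta^\pm_{\varphi_2}(\mathbf x,t'),\ \inf_{t''\in[t,t')}\theta^\pm_{\varphi_1}(\mathbf x,t'')\Big).$$

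For $\bar\tau\in[0,\infty)^L$, let $\mathbf x^{\bar\tau}$ be the signal in which $p_k$ has at time $s$ the value that it has in $\mathbf x$ at time $s+\tau_k$.

**Definition 2.2.** The left *synchronous temporal robustness* [3] and the left *exact shift tolerance* are
$$\eta^+_\varphi(\mathbf x,t)=\chi_\varphi(\mathbf x,t)\cdot\sup\{\tau\ge0:\chi_\varphi(\mathbf x,\cdot)\text{ is constant on }[t,t+\tau]\},$$
$$\rho^+_\varphi(\mathbf x,t)=\chi_\varphi(\mathbf x,t)\cdot\sup\{\tau\ge0:\chi_\varphi(\mathbf x^{\bar\tau},t)=\chi_\varphi(\mathbf x,t)\text{ for all }\bar\tau\in[0,\tau]^L\}.$$

It is shown in [3] that $\theta^\pm$ is *sound*: a positive value implies satisfaction, and a negative value implies violation. The shift theorems of [3] give $|\theta^+|\le|\rho^+|\le|\eta^+|$.

## 3 Levels of Asynchronous Temporal Robustness

In this section, we reduce the comparison of $\theta$ with a nonzero level to the Boolean satisfaction of a formula by a filtered signal. The proofs are in Appendix A.

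**Definition 3.1 (Filtered signal).** For $w>0$, the *$w$-filtered signal* $\mathbf y$ of $\mathbf x$ has two predicates for each $p\in AP$. The predicate $p^\top$ holds at $t$ if $p$ is true throughout $[t-w,t]$. The predicate $p^\bot$ holds at $t$ if $p$ is false throughout $[t-w,t]$.

We use the usual pair of pessimistic and optimistic translations,
$$\underline p=p^\top,\qquad \overline p=\neg p^\bot,\qquad \underline{\neg\varphi}=\neg\overline\varphi,\qquad \overline{\neg\varphi}=\neg\underline\varphi ,$$
both of which commute with $\top$, $\wedge$ and $\mathcal U_I$. Let $\varphi_r=\underline\varphi$ for $r>0$, and $\varphi_r=\overline\varphi$ for $r<0$.

**Lemma 3.2 (Levels).** *Let $r\ne0$, and let $\mathbf y$ be the $|r|$-filtered signal of $\mathbf x$. Put $t^-=t$ and $t^+=t+|r|$. Then*
$$\theta^\pm_\varphi(\mathbf x,t)>r\ \Longrightarrow\ (\mathbf y,t^\pm)\models\varphi_r\ \Longrightarrow\ \theta^\pm_\varphi(\mathbf x,t)\ge r .$$

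**Lemma 3.3 (Variability).** *For every signal $\mathbf x$, each predicate of its $w$-filtered signal switches at most $2H/w+2$ times in any interval of length $H$.*

**Example 1.** Let $\varphi=\Box(p\to\Diamond_{[1,1]}q)$. To check $\varphi$, one must remember every pulse of $p$ in the last time unit, and there may be arbitrarily many. In contrast, $\underline\varphi$ is equivalent to $\Box(p^\bot\vee\Diamond_{[1,1]}q^\top)$. Pulses of $p$ less than $w$ apart merge into one interval on which $p^\bot$ is false, so only $O(1+1/w)$ times have to be remembered.

Lemma 3.2 also gives $\theta$ an exact meaning for many formulas. Call $\varphi$ *unate* if no predicate occurs under both an even and an odd number of negations. A *time-varying shift of size $w$* gives $p_k$ at time $s$ its value at time $s+\tau_k(s)$, for arbitrary functions $\tau_k:\mathbb R\to[0,w]$.

**Corollary 3.4.** *If $\varphi$ is unate and $(\mathbf x,t)\models\varphi$, then $\theta^+_\varphi(\mathbf x,t)$ is the supremum of the $w\ge0$ for which every time-varying shift of $\mathbf x$ of size $w$ satisfies $\varphi$ at $t$.*

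## 4 Temporally-Robust Feedback Control Synthesis

We now formulate and solve the control problem. The proofs are in Appendix B.

### 4.1 Problem Formulation

A *plant* is a timed automaton [15]. It has a finite set $Q$ of locations labelled by subsets of $AP$, an initial location, and finitely many clocks, which start at zero. Each edge has a guard and a set of clocks to reset. A guard is a conjunction of comparisons of a clock with a rational constant. Each edge is either *controllable* or *uncontrollable*.

A *play* consists of infinitely many rounds. In each round, the controller sees the whole history and proposes a pair $(d,e)$. Here $d>0$ is a real delay, and $e$ is either "wait" or a controllable edge enabled after that delay. The environment either *accepts* the proposal or *preempts* it by an uncontrollable edge enabled after some delay $d'\in(0,d]$. No positive lower bound is imposed on the delays.

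If time diverges, the labels of the locations form a right-continuous signal $\mathbf x$, which we extend to negative times by its initial value. For a robustness measure $\vartheta$, the *payoff* of the play is then $\vartheta_\varphi(\mathbf x,0)$. If time converges, we assign blame as in [20]: the payoff is $+\infty$ if only finitely many proposals were accepted, and $-\infty$ otherwise. Thus neither player gains by stopping time.

A controller *guarantees* $r$ if all its plays have payoff at least $r$. It *enforces* $\varphi$ if it guarantees $1$ for $\vartheta=\chi$.

**Problem 1 (Temporally-robust feedback synthesis).** Given a plant, a formula $\varphi$ and a measure $\vartheta$, determine
$$V_\vartheta=\sup_{\text{controllers}}\ \inf_{\text{plays}}\ \text{payoff},$$
and find a controller that comes close to this value.

As in [3], robustness is evaluated on the signal that the system produces. The shifts are not fed back to the controller.

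### 4.2 Computing the Optimal Asynchronous Temporal Robustness

The following is our main result.

**Theorem 4.1.** *Let $\theta$ be $\theta^+$ or $\theta^-$. There is an algorithm that takes a plant, an STL formula and a rational $r\neq0$, of total size $n$ with constants in binary, and runs in time $2^{2^{O(n)}}$. It either*

1. *returns a controller that guarantees $\theta\ge r$, using a finite memory and finitely many clocks, or*
2. *correctly reports that $V_\theta\le r$.*

The second outcome is a statement about all controllers, including those with unbounded memory and unbounded switching rate. Bisection over $r$ now solves Problem 1.

**Corollary 4.2.** *Let $\theta$ be $\theta^+$ or $\theta^-$.*

1. *Given also rationals $M,\varepsilon>0$, one can find in doubly exponential time one of the following: a controller that guarantees $M$; the fact that $V_\theta\le-M$; or a number $r$ with $V_\theta\in[r,r+\varepsilon]$ and a controller that guarantees $r$. For a fixed plant, formula and $M$, and for $\varepsilon=1/k$, the time is $2^{O(k\log k)}$.*
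2. *There is a procedure that decides whether $\varphi$ can be enforced and terminates whenever $V_\theta\ne0$.*

**Remark 1.** The two-sided robustness of [5] requires $p$ to be constant on $[t-\tau,t+\tau]$. Theorem 4.1 and Corollary 4.2 hold for it with the same proofs, using the $2|r|$-filtered signal at time $t+|r|$.

The doubly exponential running time cannot be avoided, even at a fixed precision.

**Theorem 4.3.** *It is 2EXPTIME-hard to distinguish $V_{\theta^+}\ge1$ from $V_{\theta^+}\le0$, even for plants with one clock and formulas without punctual intervals.*

By Theorem 4.1 with $r=1/2$, this gap problem is therefore 2EXPTIME-complete, like LTL synthesis.

### 4.3 Discrete-Time Linear Systems

The same mechanism applies to the control problem of [3]. Consider $x_{t+1}=Ax_t+Bu_t$ with rational data, a given initial state, and polyhedral state and input constraints. Let $\varphi$ be a bounded formula over $L$ affine predicates. Let the horizon $T$ be given in unary and be at least the horizon of $\varphi$. As in [3], durations are counted in steps and only up to time $T$.

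**Proposition 4.4.** *For an integer $1\le r\le T$, the existence of inputs with $\theta^+_\varphi(\mathbf x,0)\ge r$ can be decided in time $(T+1)^{O(LT/r)}$ times a polynomial in the input size. The existence of inputs with $\eta^+_\varphi(\mathbf x,0)\ge r$ is NP-hard already for $L=1$ and $T=3r$.*

So for a bounded number of predicates and margins proportional to the horizon, the asynchronous objective is the easier one, unless P = NP.

## 5 Limits of Temporally-Robust Control Synthesis

In this section, we show that Theorem 4.1 depends both on the condition $r\ne0$ and on the choice of $\theta$. We state the results for the left measures. The proofs are in Appendix C.

### 5.1 The Sign of the Optimum

**Theorem 5.1.** *The set of instances with $V_{\theta^+}>0$ is recursively enumerable and undecidable. It is undecidable for one-clock plants under each of the following restrictions:*

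1. *all edges are controllable;*
2. *the only intervals in the formula are $[0,1]$ and $[0,\infty)$.*

Consequently, a positive optimum has no positive lower bound computable from the size of the instance. Such a bound and Theorem 4.1 would decide the sign.

### 5.2 Synchronous Temporal Robustness

**Theorem 5.2.** *For formulas with punctual intervals, no algorithm distinguishes $V_{\eta^+}=\infty$ from $V_{\eta^+}\le0$, even for one-clock plants whose edges are all controllable. On the same instances, it is undecidable whether $\varphi$ can be enforced.*

### 5.3 Exact Shift Tolerance

Since $\theta$ only bounds the tolerance to constant shifts, one might prefer to optimize $\rho$ itself. Consider the following formula over five distinct predicates:
$$\varphi^\ast=\Box\,\mathit{run}\ \vee\ \Diamond(p\wedge\bar q)\ \vee\ \Diamond(q\wedge\bar p).$$

**Theorem 5.3.** *For the fixed formula $\varphi^\ast$, no algorithm distinguishes $V_{\rho^+}\ge1$ from $V_{\rho^+}\le0$. This holds even for plants whose edges are all uncontrollable and in which every predicate keeps each value for at least one time unit.*

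Here bounded variability does not help. Moreover, $\varphi^\ast$ is unate. By Corollaries 3.4 and 4.2, its tolerance to *time-varying* shifts can be approximated on these plants, although its tolerance to *constant* shifts cannot.

**Remark 2.** Fix $c>0$. The proof of Theorem 5.3 applies to every measure $\vartheta$ such that $\vartheta\le\max(\rho^+,0)$ always, and $\vartheta\ge c$ whenever $\rho^+\ge1$. Hence no lower bound within a constant factor of the exact shift tolerance has an optimum that can be approximated. The conservatism of $\theta$ is in this sense unavoidable.

## 6 Conclusions and Future Work

For fully observed timed automata, the optimal asynchronous temporal robustness of an STL formula can be approximated at the cost of LTL synthesis. Its sign is undecidable, and the optima of the synchronous robustness and of the exact shift tolerance cannot be approximated.

Two questions remain open. Theorem 4.1 may give either answer when $V_\theta=r$, and we do not know whether $V_\theta>r$ is decidable for $r\ne0$. Our continuous-time results also do not cover plants given by differential equations.

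## A Proofs of Section 3

### A.1 Proof of Lemma 3.2

We use induction on $\varphi$, for the levels $r$ and $-r$ together. Let $w=|r|$. The case $\top$ is immediate.

**Case $\varphi=p$.** The filter at time $t^\pm$ inspects the window $t\pm[0,w]$.

Let $r>0$. If $\theta^\pm_p>w$, then $p$ is true throughout the window. If $p$ is true throughout the window, then $\theta^\pm_p\ge w$.

Let $r<0$. If $p^\bot$ holds, then $\theta^\pm_p\le-w$. If $\theta^\pm_p<-w$, then $p^\bot$ holds. These are the contrapositives of the two claims.

**Case $\varphi=\neg\xi$.** Here $\varphi_r=\neg\xi_{-r}$. If $\theta^\pm_\xi<-r$, then $\xi_{-r}$ fails by the second implication for $\xi$. If $\xi_{-r}$ fails, then $\theta^\pm_\xi\le-r$ by the first.

**Cases $\wedge$ and $\mathcal U_I$.** If a supremum exceeds $r$, then some term does. If an infimum exceeds $r$, then every term does. This gives the first implication. For the second, a supremum is at least $r$ if some term is, and an infimum is at least $r$ if every term is. ∎

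### A.2 Proof of Lemma 3.3

Suppose that $p^\top$ holds at $a$ and at $c$, where $a<c\le a+w$. Then $p$ is true throughout $[a-w,c]$, so $p^\top$ holds throughout $[a,c]$. The truth set of $p^\top$ therefore consists of intervals at mutual distance at least $w$. An interval of length $H$ meets the closures of at most $H/w+1$ of them, and each has at most two endpoints. The same argument applies to $p^\bot$. ∎

### A.3 Proof of Corollary 3.4

The truth of $\varphi$ is increasing in the predicates under an even number of negations, and decreasing in the others. For $w>0$, there is thus a worst shift of size $w$. At time $s$, it makes a predicate of the first kind false if it is false anywhere in $[s,s+w]$. It makes a predicate of the second kind true if it is true anywhere in that window.

The resulting values are those of $p^\top$ and of $\neg p^\bot$, respectively, at time $s+w$. Hence all shifts of size $w$ satisfy $\varphi$ at $t$ if and only if $(\mathbf y,t+w)\models\underline\varphi$. By Lemma 3.2, this holds for $0<w<\theta^+_\varphi(\mathbf x,t)$ and fails for $w>\theta^+_\varphi(\mathbf x,t)$. Finally, $w=0$ is admissible, and $\theta^+_\varphi(\mathbf x,t)\ge0$ by soundness. ∎

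## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

**Step 1: the level game.** Rescale time so that $w=|r|$ and all constants of the plant and the formula are integers. They are then at most $2^{O(n)}$. Let $\psi=\varphi_r$ for $\theta^-$, and $\psi=\Diamond_{[w,w]}\varphi_r$ for $\theta^+$. Let $\mathbf y$ be the $w$-filtered signal of a play.

Say that the controller *wins* a play in either of two cases:

- time diverges and $(\mathbf y,0)\models\psi$;
- time converges and only finitely many proposals are accepted.

By Lemma 3.2, a winning controller guarantees $r$, and a winning controller exists if $V_\theta>r$. It suffices to solve this game.

We may assume that all proposed delays are at most $1$. Indeed, a proposal $(d,e)$ with $d>1$ can be replaced by $(1,\text{wait})$, followed by $(d-1,e)$ if the wait is accepted, and so on. This gives the environment no new options. A convergent play contains only finitely many accepted waits of length $1$, so the winner is unchanged.

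**Step 2: a window and finitely many predictions.** Define a lookahead $h$ on the subformulas of $\psi$. It is $0$ for predicates and for $\top$. For a Boolean operator or an unbounded until, it is the maximum over the operands. For a bounded $\mathcal U_I$, it is that maximum plus $\sup I$. Let $H=\max(h(\psi),1)$.

List the unbounded untils as $u_j=\alpha_j\,\mathcal U\beta_j$ for $j=1,\dots,J$, with subformulas first, and put $h_j=h(u_j)$. Note that $J=O(n)$. Let $G_j(t)$ be the truth value of $u_j$ at time $t-h_j$.

Fix a time $t$ and a vector $g\in\{0,1\}^J$ of predictions for the values $G_j(t)$. For each subformula $\xi$ and each $s\in[t-H,\,t-h(\xi)]$, we define a truth value $E_\xi(s)$. Predicates are read from $\mathbf y$. Boolean operators and bounded untils follow their usual clauses; by the choice of $h$, these use only values already defined. We set $E_{u_j}(s)=1$ if and only if

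- $E_{\beta_j}$ holds at some $s'\in[s,t-h_j]$ and $E_{\alpha_j}$ holds throughout $[s,s')$, or
- $g_j=1$ and $E_{\alpha_j}$ holds throughout $[s,t-h_j)$.

Put
$$A_j(t,g)=E_{\alpha_j}(t-h_j),\qquad B_j(t,g)=E_{\beta_j}(t-h_j),\qquad \Psi(t,g)=E_\psi(t-H).$$
These values depend only on $g$ and on $\mathbf y$ in the window $[t-H,t]$. Moreover, $A_j$ and $B_j$ use only $g_1,\dots,g_{j-1}$.

By induction on $\xi$, the value $E_\xi$ is the true value of $\xi$ if the predictions for all unbounded untils in $\xi$ are correct. For $u_j$, the first clause covers the witnesses up to $t-h_j$, and the second covers the later ones. In particular:

> **(P)** If $g_i=G_i(t)$ for all $i<j$, then $A_j(t,g)$ and $B_j(t,g)$ are the truth values of $\alpha_j$ and $\beta_j$ at $t-h_j$. If $g=G(t)$, then $\Psi(t,g)$ is the truth value of $\psi$ at $t-H$.

**Step 3: finitely many classes of configurations.** Let $K$ be the largest of $H$, $w$ and the constants of the plant. The *configuration* at time $t\ge0$ is taken after any edge at that time. It consists of the location, the value $\mathbf y(t)$, and the following named times, called *stamps*:

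- the times $0$ and $\lfloor t\rfloor$;
- the last reset of each clock, taken as $0$ if there was none;
- the last switch of each predicate of $\mathbf x$, if any;
- the switches of each predicate of $\mathbf y$ in $(t-H,t]$, named in order of recency.

The *age* of a stamp $s$ is $t-s$. Stamps of age greater than $K$ are discarded. By Lemma 3.3, it suffices to have $N=O(\#\text{clocks}+L(H/w+1)+1)$ names. This is the only place where a bound on variability is used. Of the switches of $\mathbf x$, only the last one per predicate is stored.

A maximal interval $[a,b)$ on which $p$ is true makes $p^\top$ true on $[a+w,b)$, and likewise for $p^\bot$. So $\mathbf y$ is right-continuous, and the configuration determines $\mathbf y$ on $[t-H,t]$. Together with the delay and edge of a round, it also determines the configurations during and after that round.

Let $\Gamma$ be the group of increasing bijections $f:\mathbb R\to\mathbb R$ with $f(s+1)=f(s)+1$. Two configurations are *equivalent* if they have the same location, value of $\mathbf y$ and names, and some $f\in\Gamma$ maps the current time and the stamps of one to those of the other.

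This is the usual region equivalence. Such an $f$ exists exactly when corresponding ages have equal integer parts, and their fractional parts, together with $0$, are ordered alike with the same ties. To construct $f$, interpolate between the fractional parts and extend periodically. The number of classes is therefore at most
$$|Q|\,4^L\,\big((K+2)(N+1)\big)^N=2^{2^{O(n)}}.\tag{1}$$

Every $f\in\Gamma$ preserves comparisons of a time difference with an integer. This has two consequences.

> **(R1)** Equivalent configurations enable the same edges and give the same values $A_j$, $B_j$ and $\Psi$ for every $g$.
>
> **(R2)** Let $f$ relate two configurations. It carries a round from the first that ends at time $s$ to a round from the second that ends at $f(s)$ with the same edge. It preserves the order of delays and their range $(0,1]$, and it relates the configurations at all corresponding times.

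For (R2), note that $f$ commutes with adding $w$. It also maps integers to integers, because $\lfloor t\rfloor$ is a stamp.

The values in (R1) can be computed from the class in time polynomial in $n$, $N$ and $K$. Indeed, each $E_\xi$ is constant between consecutive points of the window that are congruent modulo $1$ to $t$ or to a stamp. There are at most $(N+1)(H+1)$ such points.

**Step 4: the word of a play.** Consider a round from $t$ to $t'\le t+1$. Cut $[t,t')$ at $t$ and at all times congruent modulo $1$ to a stamp present at $t$. This gives $O(N)$ *pieces*, which alternate between points and open intervals. The first is a point and the last is an open interval.

A stamp created inside the round is an integer or a switch of $\mathbf x$ plus $w$, so it is congruent to an existing stamp. Hence the class is constant on each piece. The *letter* of a piece records its class, whether it is a point, and whether the proposal of the round was accepted. The letters of all rounds form the infinite *word* of the play.

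We claim that a nondeterministic Büchi automaton with $2^{O(J+1)}$ states accepts the word of a play exactly when the controller wins it. Time diverges if and only if infinitely many letters are points at integer times, and this can be read from the stamp $\lfloor t\rfloor$. One branch of the automaton accepts if there are only finitely many such letters and only finitely many letters of accepted rounds.

The other branch checks divergence and guesses a vector $g^i\in\{0,1\}^J$ at the $i$-th letter. By (R1), the letter and $g^i$ determine values $A^i_j$, $B^i_j$ and $\Psi^i$. Put $D^i_j=A^i_j$ if piece $i$ is an open interval, and $D^i_j=A^i_j\wedge A^{i+1}_j$ if it is a point. For every $j$, the automaton checks that
$$g^i_j=B^i_j\vee\big(D^i_j\wedge g^{i+1}_j\big)\ \text{ for all }i,\qquad B^i_j\vee\neg g^i_j\ \text{ for infinitely many }i.\tag{2}$$
It also checks that $\Psi^i=1$ at the letter where the stamp $0$ has age exactly $H$. To do so, it needs to store only $(g^i,A^i,B^i)$ and a counter for the $J+1$ recurrence conditions.

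We show by induction on $j$ that, on a divergent play, $G_j$ is constant on each piece and is the only solution of (2). By the induction hypothesis and (P), $A^i_j$ and $B^i_j$ are the values of $\alpha_j$ and $\beta_j$ at $t-h_j$ for every $t$ in piece $i$.

- On an open piece, the until holds if and only if $B^i_j$ holds, or $A^i_j$ holds and the until holds at the next point. In particular, it is constant on the piece.
- At a point, a later witness needs $\alpha_j$ at the point and on an initial part of the next open piece. Since $\alpha_j$ is constant on that piece, this is the condition $D^i_j$.

So $G_j$ satisfies the recursion in (2). It satisfies the recurrence condition because a true until has a witness. Finally, (2) characterizes the discrete-time formula $D_j\,\mathcal U B_j$, so it has only one solution.

By (P), the check on $\Psi$ is thus exactly the condition $(\mathbf y,0)\models\psi$. This proves the claim.

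**Step 5: a finite parity game.** A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [21]. Let $\mathcal D$ be this automaton for the one in Step 4.

A proposal at a configuration determines a finite *outcome set*. Its elements are the pairs (word of the round, next class) that arise from the responses of the environment. By (R1) and (R2), equivalent configurations offer the same outcome sets. The outcome set depends on the proposed delay only through the piece in which it ends, so these sets can be listed by trying $O(N)$ delays with each edge and with "wait".

Consider the finite game whose positions are pairs of a class and a state of $\mathcal D$. The controller picks an outcome set, the environment picks an element of it, and $\mathcal D$ reads the word. The controller wins if $\mathcal D$ accepts.

Parity games are positionally determined, and a game of size $S$ with $k$ priorities can be solved in time $S^{O(k)}$ [22]. By (1), ours can be built and solved in time $2^{2^{O(n)}}$.

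Suppose that the controller wins the finite game. Then it wins the level game by making, at each configuration, a proposal with the prescribed outcome set. It has to store only the state of $\mathcal D$, the discrete part of the configuration, and at most $N$ clocks for the ages.

Suppose that the environment wins the finite game. Then it answers each real proposal by a response that realizes the prescribed element of its outcome set. This defeats every controller in the level game, so $V_\theta\le r$ by Step 1. ∎

### B.2 Proof of Corollary 4.2

(1) Use the nonzero levels $(i+\frac12)\varepsilon$ with $i\in\mathbb Z$, from the last one below $-M$ to the first one above $M$. If Theorem 4.1 returns a controller at the highest level, or returns none at the lowest, we are done. Otherwise, bisection finds consecutive levels $r$ and $r+\varepsilon$ with a controller for $r$ and the report $V_\theta\le r+\varepsilon$.

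For a fixed plant, formula and $M$, and for $\varepsilon=1/k$, both $K$ and $N$ are $O(k)$ and $J$ is constant. The time is then polynomial in the bound (1), which is $2^{O(k\log k)}$.

(2) Run the algorithm for $r=\pm2^{-i}$ with $i=1,2,\dots$. By soundness, a controller for a positive level enforces $\varphi$, and a report $V_\theta\le r<0$ shows that no controller does. The first event eventually occurs if $V_\theta>0$, and the second if $V_\theta<0$. ∎

### B.3 Proof of Theorem 4.3

It is 2EXPTIME-hard to decide the winner of a turn-based game on a finite labelled graph with an LTL objective $\xi$; see [23]. We may assume that every vertex has a successor. Since size counts distinct subformulas, we may also assume that the only temporal operator is the strict until. The formula $\xi_1\,\mathcal U^{>}\xi_2$ holds at position $k$ if $\xi_2$ holds at some $j>k$ and $\xi_1$ holds at all $i$ with $k<i<j$.

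**The plant.** For each vertex $v$ there are locations $(v,0),\dots,(v,7)$, labelled like $v$. In addition, $\mathit{tick}$ holds in $(v,1)$. Every edge has guard $z=1$ and resets $z$. Controllable edges lead from $(v,i)$ to $(v,i+1)$, and from $(v,7)$ to $(v',0)$ for each successor $v'$. If $v$ belongs to the opponent, the latter edges also have uncontrollable copies.

In a play with infinitely many edges, the $k$-th vertex is displayed on $[8k,8k+8)$. We have $\theta^+_{\mathit{tick}}(8i+1)=1$, and $\theta^+_{\mathit{tick}}\le-1$ outside the zones $Z_i=(8i,8i+2)$.

**The formula.** Let the translation $\xi\mapsto\xi'$ fix predicates, commute with the Boolean operators, and satisfy
$$(\xi_1\,\mathcal U^{>}\xi_2)'=\Diamond_{[2,5]}\gamma,\qquad\gamma=(\neg\mathit{tick}\vee\xi_1'\vee\xi_2')\ \mathcal U\ (\mathit{tick}\wedge\xi_2').$$
We claim that on $[8k,8k+3]$ the robustness of $\xi'$ is at least $1$ if $\xi$ holds at $k$, and at most $-1$ otherwise.

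Only the until case of the induction needs an argument. It suffices to evaluate $\gamma$ at $s\in[8k+2,8k+8]$. The zones after such an $s$ are the $Z_i$ with $i>k$, and the induction hypothesis applies on each of them.

- Suppose the until has a witness $j$, and take $t'=8j+1$. The right operand of $\gamma$ has robustness at least $1$ at $t'$. So does the left operand on $[s,t')$: through $\neg\mathit{tick}$ outside the zones, through $\xi_1'$ on $Z_i$ for $i<j$, and through $\xi_2'$ on $Z_j$.
- Suppose the until fails. If the right operand exceeds $-1$ at some $t'\ge s$, then $t'\in Z_j$ for some $j>k$ at which $\xi_2$ holds. So $\xi_1$ and $\xi_2$ both fail at some $i$ with $k<i<j$. The left operand is then at most $-1$ at $8i+1\in[s,t')$.

This proves the claim. Let $\varphi=\xi'\wedge\Box\Diamond\mathit{tick}\wedge\Box\Diamond\neg\mathit{tick}$.

**Correctness.** A winning strategy in the graph game, played with unit delays, guarantees $1$. If the opponent wins the graph game, let the environment play its winning moves by preemption. Then one of three things happens. Time may converge, which gives payoff $-\infty$, because edges are one time unit apart. Time may diverge with finitely many edges, which violates $\varphi$. Or the play may encode a violation of $\xi$. The payoff is at most $0$ in each case. ∎

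### B.4 Proof of Proposition 4.4

Let $p^\top$ hold at $t$ if $t+r\le T$ and $p$ is true at $t,\dots,t+r$, and define $p^\bot$ likewise. All suprema and infima are now over finite sets. The induction of Lemma 3.2 therefore shows that $\theta^+_\varphi\ge r$ is equivalent to $\underline\varphi$, and that $\theta^+_\varphi>-r$ is equivalent to $\overline\varphi$.

As in Lemma 3.3, each filtered predicate switches $O(T/r)$ times. Enumerate the $(T+1)^{O(LT/r)}$ Boolean sequences with this property, and keep those that satisfy $\underline\varphi$. For each one, test whether some trajectory makes each filtered predicate true at least wherever the sequence does. This is a system of strict and weak linear inequalities, which can be decided in polynomial time. All filtered predicates occur in $\underline\varphi$ under an even number of negations, so any such trajectory has $\theta^+_\varphi\ge r$. Conversely, the filtered signal of any trajectory with $\theta^+_\varphi\ge r$ passes the test.

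For the second claim, take $x_{t+1}=u_t\in[-1,1]$ and the predicate $p$ given by $x\ge0$. Given a propositional formula in $r$ variables, replace variable $i$ by $\Diamond_{[i,i]}p$ to obtain $\Phi$. Let $\varphi=\Diamond_{[0,r]}\Phi$ and $T=3r$. A satisfying assignment written at times $r+1,\dots,2r$ makes $\varphi$ true at times $0,\dots,r$, so $\eta^+_\varphi\ge r$. If there is no satisfying assignment, then $\varphi$ is false. ∎

## C Proofs of Section 5

### C.1 A Simulation That Tolerates Timing Errors

A *circular machine* has a finite state set $S$, an initial state $s_0$, a different halting state, a finite alphabet $\Sigma\supseteq\{\#,0\}$, and a map $\Delta:S\times\Sigma\to S\times\Sigma$. Its run on a tape of length $m\ge1$ is given by
$$a_1\cdots a_m=\#\,0^{m-1},\qquad (s_j,a_{m+j})=\Delta(s_{j-1},a_j)\quad(j\ge1).$$
The machine *succeeds* if it reaches the halting state for some $m$.

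Success is undecidable, by the standard simulation. By keeping the last two letters read in its state, such a machine can apply a local rule around a circular tape with a marked origin. It can thus simulate a Turing machine on blank input, one step per revolution, until that machine halts or runs out of space. In the latter case it loops forever.

**The plant.** We build a plant with controllable edges that guesses the letters it reads. Along a run, it has a write index $k$ and a read index $l$, both initially $0$, which it stores modulo $4$. Through predicates $W_\alpha$ and $R_\beta$, with $\alpha,\beta\in\mathbb Z_4\times\Sigma$, it displays
$$\text{the write tag }(k\bmod4,\ a_{\lceil k/2\rceil})\qquad\text{and the read tag }(l\bmod4,\ b_{\lceil l/2\rceil}),$$
where $a_0=b_0=0$. Each letter takes two consecutive edges, and each of these edges advances the index by one.

The plant first writes $\#\,0^{m-1}$, for an $m$ chosen by the controller, and advances only $k$. Afterwards, both indices advance together. In step $j$, the controller chooses $b_j\in\Sigma$, and the plant writes $a_{m+j}$, where $(s_j,a_{m+j})=\Delta(s_{j-1},b_j)$. After a step that reaches the halting state, a further edge leads to a sink labelled only by $\mathit{halt}$. The first edge has guard $z\ge2$, and there are no other guards.

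Tags $(i,a)$ and $(i',a')$ *conflict* in either of two cases:

- $i-i'\equiv2\pmod4$;
- $a\ne a'$, and $i,i'$ both lie in $\{1,2\}$ or both lie in $\{3,0\}$.

**Lemma C.1.**

(a) *Suppose that a run reaches the sink at time $T$, and that for no $s\in[2,T)$ does the write tag at $s-1$ conflict with the read tag at $s$. Then the machine succeeds.*

(b) *If the machine succeeds, then there are $\delta\in(0,\frac12]$ and a run that reaches the sink at some time $T$ with the following properties. For all $s<T$, the read tag at $s$ equals the write tag at $s-1$. Write tags displayed at times less than $\delta$ apart do not conflict.*

*Proof.* (a) For $s<T$, consider the write index at $s-1$ and the read index at $s$. Both are $0$ for $s<2$, and both increase by jumps of size one. Their difference thus changes by at most one at a time. It is never $\pm2$, so it stays in $\{-1,0,1\}$.

If step $j$ is performed, then the read index reaches $2j$ before $T$, so the smaller of the two indices reaches $2j-1$. When this first happens, both lie in $\{2j-1,2j\}$. The absence of a conflict gives $a_j=b_j$. Hence the plant follows the true run of the machine.

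(b) Follow a successful run with tape length $m$. Take the edges at times $2+i\delta$ for $i=0,1,\dots$, where $\delta=1/(2m)$. Read index $l\ge1$ starts together with write index $2m+l$, exactly one time unit after write index $l$. Times less than $\delta$ apart have equal or consecutive write indices, and their tags do not conflict. ∎

### C.2 Proof of Theorems 5.1 and 5.2

By Theorem 4.1, $V_{\theta^+}>0$ if and only if the algorithm returns a controller for some level $2^{-i}$. So this condition is recursively enumerable. Below, $\bigwedge$ ranges over all conflicting pairs $(\alpha,\beta)$.

**Theorem 5.1(1) and Theorem 5.2.** Use the plant of Appendix C.1 and the formula
$$\varphi=\Diamond\mathit{halt}\wedge\Box\bigwedge\big(\neg W_\alpha\vee\Diamond_{[1,1]}\neg R_\beta\big).$$
Suppose that $V_{\theta^+}>0$, or that $V_{\eta^+}>0$, or that $\varphi$ can be enforced. Then some divergent play satisfies $\varphi$, and the machine succeeds by Lemma C.1(a).

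Conversely, follow the run of Lemma C.1(b), and then wait with unit delays. Suppose that both $\neg W_\alpha$ and $\Diamond_{[1,1]}\neg R_\beta$ have robustness below $\delta$ at some $t\ge0$. Then $W_\alpha$ holds at some $u$ and $R_\beta$ holds at some $u'+1$, with $u,u'\in[t,t+\delta)$. So $\alpha$ and $\beta$ are the write tags at $u$ and $u'$, and they do not conflict.

Since $\Diamond\mathit{halt}$ has infinite robustness, $\theta^+_\varphi(\mathbf x,t)\ge\delta$ for all $t\ge0$. Hence $V_{\theta^+}\ge\delta$, the formula is enforced, and $V_{\eta^+}=\infty$.

**Theorem 5.1(2).** From each location with read tag $\beta$, add an uncontrollable edge to a new sink labelled by $\mathit{halt}$ and a new predicate $f_\beta$. We call taking this edge an *interruption*. Let $\gamma_\beta=\Diamond_{[0,1]}f_\beta$ and
$$\varphi=\Diamond\mathit{halt}\wedge\Box\bigwedge\big(\neg W_\alpha\vee\gamma_\beta\vee\neg\gamma_\beta\big).$$
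The formula $\gamma_\beta\vee\neg\gamma_\beta$ is a tautology, but its robustness locates the time one unit before an interruption. If $f_\beta$ becomes true at time $s$, then
$$\theta^+_{\gamma_\beta\vee\neg\gamma_\beta}(\mathbf x,t)=s-1-t\qquad\text{for }t<s-1.\tag{3}$$
The value is $\infty$ for $t\ge s-1$, and also if $f_\beta$ never becomes true.

Suppose that the machine succeeds. Let the controller follow Lemma C.1(b) and wait with unit delays in every sink. We show that it guarantees $\delta/2$. By (3), we need only consider an interruption at time $s$ with tag $\beta$, and a time $t\in(s-1-\delta/2,\ s-1)$. The tag $\beta$ is the read tag just before $s$, and hence the write tag just before $s-1$. Every $u\in[t,t+\delta/2)$ is less than $\delta/2$ away from $s-1$, and in particular precedes $s$. So the write tag at $u$ does not conflict with $\beta$. Thus $\neg W_\alpha$ has robustness at least $\delta/2$ at $t$ for every $\alpha$ that conflicts with $\beta$.

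Conversely, suppose that some controller has all its payoffs above $r$, where $0<r<1$. Its uninterrupted play diverges and reaches the original sink at some time $T$. Let $s\in(2,T)$ be a time at which this play takes no edge, and let $\beta$ be the read tag at $s$.

The environment can interrupt at $s$. The new play agrees with the old one before $s$. It has no further preemptions, so it must diverge. At $t=s-1-r/2$, the value in (3) is $r/2$. So $\neg W_\alpha$ has robustness above $r$ at $t$ for every $\alpha$ that conflicts with $\beta$. It follows that the write tag at $s-1$ does not conflict with $\beta$.

By right-continuity, this holds for all $s\in[2,T)$. The machine succeeds by Lemma C.1(a). ∎

### C.3 Proof of Theorem 5.3

Halting is undecidable for two-counter machines started at zero [24]. Write each counter as the difference of two registers. The machine then has four registers $n_1,\dots,n_4$, and its only operations are increments and the tests $n_1=n_2$ and $n_3=n_4$.

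**The plant.** All edges are uncontrollable, and there are four clocks $z_1,\dots,z_4$. The predicates $p$ and $q$ are initially false. The predicates $\bar p$ and $\bar q$ are always labelled as their complements.

The plant works in cycles, and in each cycle it *serves* $z_1,\dots,z_4$ in this order. In cycle $0$, it resets $z_i$ when $z_i=i$. In later cycles, there are two kinds of service.

- A *normal* service resets $z_i$ when $z_i=4$.
- A *slow* service toggles $p$ when $z_i=4$. A second, unguarded edge then toggles $q$ and resets $z_i$.

An increment of $n_i$ is a cycle in which only $z_i$ is served slowly. The test $n_1=n_2$ is a normal cycle in which the service of $z_2$ branches on whether $z_1=1$. The other test is the same with $z_4$ and $z_3$. Every instruction is followed by one further normal cycle. At the halting instruction, the plant performs one more increment if $p$ is true, and then enters a sink. The sink is the only location where $\mathit{run}$ is false, and $p$ and $q$ are false there.

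Between two slow services, $z_1$ runs from $0$ to $4$. So every predicate keeps each value for at least one time unit.

Suppose that all slow services of a run have the same duration $\delta>0$. Then $z_i$ is reset in cycle $c$ at time $4c+i+n_i\delta$, where $n_i$ counts its slow services so far. In a test of $n_1=n_2$, the clock $z_1$ therefore has the value $1+(n_2-n_1)\delta$, and similarly for the other test. Hence such a run follows the machine faithfully.

**If the machine halts.** For every sufficiently small $\delta>0$, each service of $z_i$ in cycle $c$ of the halting computation fits inside $[4c+i,\,4c+i+1)$. So the services occur in the required order, and the plant has a run to the sink in which all slow services last $\delta$. The environment can produce this run against any controller, unless the controller stops time and receives $-\infty$.

Shift $q$ and $\bar q$ by $\delta$, and leave the other predicates unchanged. Then $p$ and $q$ coincide and $\mathit{run}$ eventually fails, so $\varphi^\ast$ is violated. The payoff is thus at most $\delta$. As $\delta$ is arbitrarily small, $V_{\rho^+}\le0$.

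**If the machine does not halt.** Let the controller always propose $(1,\text{wait})$, so that convergent plays have payoff $+\infty$. Suppose that the signal of a divergent play violates $\varphi^\ast$ after some shift $\bar\tau\in[0,1]^5$. Then the play reaches the sink. So the sets $S_p$ and $S_q$ of times at which $p$ and $q$ hold are bounded subsets of $[1,\infty)$.

The shifted signal satisfies neither $p\wedge\bar q$ nor $q\wedge\bar p$ at any nonnegative time. Hence
$$S_p+d\subseteq S_q,\qquad S_q+d'\subseteq S_p,\qquad\text{where }d=\tau_{\bar q}-\tau_p,\quad d'=\tau_{\bar p}-\tau_q .$$
If $S_p$ is empty, there are no slow services, and the run is faithful. Otherwise, $S_p+d+d'\subseteq S_p$ and boundedness force $d'=-d$. So $S_q=S_p+d$. The $k$-th toggle of $q$ then occurs exactly $d$ after the $k$-th toggle of $p$. All slow services have the same duration, and the run is again faithful.

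A faithful run to the sink shows that the machine halts, which is a contradiction. Every shift in $[0,1]^5$ therefore satisfies $\varphi^\ast$, and $V_{\rho^+}\ge1$. ∎
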